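# Sharp Orders of Contraction and Semi-Contraction for Slowly Varying Augmented Linear Systems with a Common Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an augmented linear system whose preconditioned Schur complement has condition number $\kappa$, the optimal spectral radius of the generalized successive overrelaxation (GSOR) method predicts order $\sqrt\kappa$ steps per digit. Its contraction factor guarantees at best order $\kappa$, but remains meaningful when the off-diagonal block changes during the iteration. We determine what can be achieved between these extremes. We consider systems with a fixed positive definite leading block, a common solution and a common null space, one system being available in each round. If the normalized off-diagonal block changes by at most $\beta$ per round, the optimal worst-case number of rounds per digit has order
$$\min\{\kappa,\ \sqrt\kappa+\kappa\beta^{1/2}+\kappa^2\beta^2\}.$$
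If the normalized Schur complement changes by at most $\beta$ per round, it has order
$$\min\{\kappa,\ \sqrt\kappa+\kappa\beta^{1/3}+\kappa^{4/3}\beta^{2/3}\}.$$
Given $\kappa$ and $\beta$, both orders are attained by a restarted GSOR iteration with a correction that is quadratic in the observed changes. The lower bounds hold for all linear-span methods when $\kappa\ge128$ and the dimension is unrestricted. The second order is also optimal for averaging over slowly varying weighted networks, among all deterministic local algorithms.

*Mathematics subject classification:* 65F10, 65F50, 68W15.

*Key words:* Contraction and semi-contraction factors, Augmented linear system, GSOR method, Time-varying network, Lower bound.

## 1. Introduction

We consider a sequence of augmented linear systems
$$
\begin{pmatrix}A&B_k\\-B_k^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b_k\\q_k\end{pmatrix},\qquad k=0,1,2,\dots, \tag{1.1}
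$$
where $A\in\mathbb R^{m\times m}$ is symmetric positive definite and $B_k\in\mathbb R^{m\times n}$. In round $k$, an iteration has access only to the $k$-th system. Let $Q\in\mathbb R^{n\times n}$ be a symmetric positive definite preconditioner, and put
$$\tilde B_k=A^{-1/2}B_kQ^{-1/2},\qquad S_k=\tilde B_k^T\tilde B_k .$$
We assume throughout:

**(A)** The systems have a common solution $(x^*,y^*)$. The matrices $B_k$ have a common null space, possibly $\{0\}$. The nonzero eigenvalues of every $S_k$ lie in $[1/\kappa,1]$.

The speed of variation is measured in the spectral norm, in one of two ways:
$$
\textbf{(D}_1\textbf{)}\quad\|\tilde B_{k+1}-\tilde B_k\|\le\beta\ \text{ for all }k,\qquad\qquad
\textbf{(D}_2\textbf{)}\quad\|S_{k+1}-S_k\|\le\beta\ \text{ for all }k.
$$

A basic instance is distributed averaging over a connected network with changing links. There $A$ and $Q$ are identity matrices, $B_k$ is a weighted incidence matrix, $S_k$ is the graph Laplacian, and $b_k=0$, $q_k=0$. The systems are singular but consistent, and one seeks the solution nearest to the initial vector.

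With the current data inserted in each step, the method of Bai, Parlett and Wang reads as follows.

**Method 1.1** ([1]) (The GSOR Method). *Choose $x^{(0)}$, $y^{(0)}$ and parameters $\omega,\tau$, and set*
$$
\begin{aligned}
x^{(k+1)}&=(1-\omega)x^{(k)}+\omega A^{-1}(b_k-B_ky^{(k)}),\\
y^{(k+1)}&=y^{(k)}+\tau Q^{-1}(B_k^Tx^{(k+1)}+q_k).
\end{aligned}
$$

For a fixed system with condition number $\kappa$, the optimal convergence factor is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$; see [1], and [10] for the singular case. Chen, Jiang and Zheng [2] argued that a finite computation is governed instead by the contraction factor in the norm $(\|x\|_A^2+\|y\|_Q^2)^{1/2}$, and gave parameter domains in which this factor is below one. The two predictions are far apart. The normalized iteration matrix contains the block $I-\omega\tau S_0$, so its contraction factor is at least $1-2/\kappa$. On the other hand, the norm of [2] does not involve $B_k$, so contraction estimates can be multiplied even when $B_k$ changes. This suggests the question studied here: at which speed $\beta$ does the first prediction give way to the second, and what is the best rate in between?

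The question has received attention for networks. Order $\sqrt\kappa$ is optimal on a static network [9], and order $\kappa$ is optimal under arbitrary changes [5]. Infrequent changes are treated in [8], and lower bounds for a restricted number of changed edges are given in [6]. Dvinskikh et al. [3] study accelerated averaging under a condition of type (D$_2$). They show, among other things, that a drift of order $\kappa^{-1/2}$ destabilizes the heavy-ball iteration tuned for a static network. Perturbation bounds for Chebyshev iterations with varying matrices are given in [7]. Bounds of that kind preserve the order $\sqrt\kappa$ when $\beta$ is a small multiple of $\kappa^{-3/2}$. We are not aware of matching upper and lower bounds over the whole range of $\beta$.

We prove that under (A) and (D$_p$), $p\in\{1,2\}$, the optimal worst-case number of rounds per digit is, up to absolute constants,
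$$
\Phi_p(\kappa,\beta)=\min\Big\{\kappa,\ \sqrt\kappa+\kappa\beta^{\frac1{p+1}}+\kappa(\kappa\beta^2)^{\frac1{2p-1}}\Big\}. \tag{1.2}
$$
Here $\kappa\ge128$, the dimension is unrestricted, and optimality refers to the span methods defined in Section 2. For networks it refers to all deterministic local algorithms. The four regimes are listed in Table 1.1.

**Table 1.1:** Order of $\Phi_p$.

| Range of $\beta$ | $p=1$ | $p=2$ |
|---|---|---|
| $\beta\le\kappa^{-(p+1)/2}$ | $\sqrt\kappa$ | $\sqrt\kappa$ |
| $\kappa^{-(p+1)/2}\le\beta\le\kappa^{-(p+1)/3}$ | $\kappa\beta^{1/2}$ | $\kappa\beta^{1/3}$ |
| $\kappa^{-(p+1)/3}\le\beta\le\kappa^{-1/2}$ | $\kappa^2\beta^2$ | $\kappa^{4/3}\beta^{2/3}$ |
| $\beta\ge\kappa^{-1/2}$ | $\kappa$ | $\kappa$ |

In particular, a drift as small as $\kappa^{-1/2}$ already forces every such method down to order $\kappa$. The method that attains (1.2) measures how the residual of one fixed vector changes during a cycle, and turns this change into additional contraction. GSOR with fixed parameters does not attain (1.2): for $p=1$ and $\beta=\kappa^{-2/3}$ it needs at least order $\kappa^{5/6}$ rounds per digit, whereas $\Phi_1$ has order $\kappa^{2/3}$.

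Section 2 defines the corrected cycle and derives formulas for its error. Section 3 gives its contraction domain and the upper bounds. Section 4 constructs the examples that prove the lower bounds. All results concern exact arithmetic, and the constants are not optimized.

## 2. Formulas of the Corrected GSOR Cycle

After the change of variables $x\mapsto A^{1/2}x$, $y\mapsto Q^{1/2}y$, we may assume $A=I$, $Q=I$ and $B_k=\tilde B_k$. In the original variables, the method below uses $A^{-1}$ and $Q^{-1}$ but no square roots. Let $\mathcal N$ be the common null space, and choose $y^*$ so that $y^{(0)}-y^*\in\mathcal N^\perp$. It suffices to control the error in $y$, because $x=b_k-B_ky$ satisfies $\|x-x^*\|\le\|y-y^*\|$.

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

Starting from $\mathcal X_0=\{0\}$ and $\mathcal Y_0=\{0\}$, define
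$$
\begin{aligned}
\mathcal X_{k+1}&=\mathcal X_k+B_k\mathcal Y_k+\operatorname{span}\{b_k-x^{(0)}-B_ky^{(0)}\},\\
\mathcal Y_{k+1}&=\mathcal Y_k+B_k^T\mathcal X_{k+1}+\operatorname{span}\{B_k^Tx^{(0)}+q_k\}.
\end{aligned} \tag{2.1}
$$
A *span method* is any method whose output after $k$ rounds lies in $y^{(0)}+\mathcal Y_k$. In round $k$ it may thus apply $B_k$, and then $B_k^T$, to any number of vectors. Its memory and its choice of coefficients are unrestricted. Method 1.1 is a span method.

To treat both drift conditions together, put
$$
\begin{array}{lll}
G_k=B_k,& g_k(y)=b_k-B_ky,&\text{if }p=1,\\[2pt]
G_k=S_k,& g_k(y)=B_k^T(b_k-B_ky)+q_k,&\text{if }p=2.
\end{array}
$$

**Method 2.1** (The Corrected GSOR Cycle). *Let $T\ge2$ be an integer and let $\alpha,\gamma>0$. Number the rounds of the cycle $t=0,\dots,T-1$, and let $y_0$ be the input. Put $\omega_t=1/(t+1)$ and $\tau_t=t+1$.*

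1. *If $p=1$, compute*
$$x_{t+1}=(1-\omega_t)x_t+\omega_tg_t(y_t),\qquad y_{t+1}=y_t+\tau_t(B_t^Tx_{t+1}+q_t).$$
*If $p=2$, compute*
$$s_{t+1}=(1-\omega_t)s_t+\omega_tg_t(y_t),\qquad y_{t+1}=y_t+\tau_ts_{t+1}.$$

2. *In the same rounds, compute $d_t=g_0(y_0)-g_t(y_0)$ and, with $d_{-1}=d_{-2}=0$, accumulate*
$$h=T^{2p-1}\sum_{t=0}^{T-1}G_t^T\big[(T-t)d_{t-2}-(T-t-1)d_{t-1}\big].$$

3. *With $\bar y=\frac1T\sum_{t=0}^{T-1}y_t$, return $y_+=y_0+\alpha(\bar y-y_0-\gamma h)$.*

Since $\omega_0=1$, the values $x_0$ and $s_0$ are irrelevant. For a fixed system the two versions of Step 1 coincide, with $s_t=B^Tx_t+q$. The vector to which $G_t^T$ is applied in Step 2 is known before round $t$. Hence repeating the cycle gives a span method. It stores a bounded number of vectors, and applies each of $B_t$ and $B_t^T$ to at most three vectors per round.

Write $e_t=y_t-y^*$, $e=e_0$, $\bar e=\bar y-y^*$ and $e_+=y_+-y^*$. We have $g_t(y_0)=x^*-B_te$ for $p=1$ and $g_t(y_0)=-S_te$ for $p=2$. Rearranging the sum in Step 2 therefore gives
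$$
d_t=(G_t-G_0)e,\qquad h=T^{2p-1}\sum_{t=1}^{T-1}(T-t)(G_t-G_{t-1})^Td_{t-2}, \tag{2.2}
$$
and
$$e_+=e-\alpha(e-\bar e+\gamma h). \tag{2.3}$$
The map $e\mapsto e_+$ is linear, is the identity on $\mathcal N$, and leaves $\mathcal N^\perp$ invariant. Following [2], we call its norm on $\mathcal N^\perp$ the *contraction factor* of the cycle if $\mathcal N=\{0\}$, and the *semi-contraction factor* otherwise. From now on $e\in\mathcal N^\perp$.

We need two families of Chebyshev-type polynomials. For $\mu=4\sin^2(\theta/2)\in[0,1]$, with $0\le\theta\le\pi/3$, let
$$
P_t(\mu)=\frac{\cos((t+\frac12)\theta)}{\cos(\theta/2)},\qquad
U_t(\mu)=\frac{\sin t\theta}{t\sin\theta}=\frac1t\sum_{j=0}^{t-1}\cos((t-1-2j)\theta).
$$
Then $P_{-1}=P_0=1$, $P_{t+1}=(2-\mu)P_t-P_{t-1}$, and $\frac1T\sum_{t=0}^{T-1}P_t=U_T$. For $1\le t\le T$,
$$
|U_t|\le1,\qquad |1-P_t|+|1-U_t|\le C\min\{1,T^2\mu\},\qquad 1-U_T\ge c\min\{1,T^2\mu\}. \tag{2.4}
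$$
The upper bounds follow from $0\le1-\cos u\le\min\{2,u^2/2\}$. For the lower bound, if $T\theta\le\pi$, the inequality $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$ gives $1-U_T\ge2(T^2-1)\theta^2/(3\pi^2)$. If $T\theta>\pi$, then $T\sin\theta\ge2$ and $U_T\le1/2$.

We compare the cycle with one for a frozen Schur complement $S$, chosen as
$$
S=S_0\quad(p=1),\qquad S=\sum_{j=0}^{T-1}w_jS_j,\quad w_j=\frac{3(T-j)(T-j-1)}{(T+1)T(T-1)}\quad(p=2).
$$
The weights satisfy $0\le w_j\le3/T$ and $\sum_jw_j=1$. In both cases, therefore, the spectrum of $S$ on $\mathcal N^\perp$ lies in $[1/\kappa,1]$. Define nonnegative numbers $X,Y,\eta$ by
$$
X^2=T^{2p-1}\sum_{t=0}^{T-1}\|d_t\|^2,\qquad Y^2=e^T\min\{I,T^2S\}\,e,\qquad \eta=\beta T^{p+1},
$$
where the minimum is taken eigenvalue by eigenvalue. Then
$$
T^{p-1}\sum_{t=0}^{T-1}\|d_t\|\le X,\qquad e^TSe\le Y^2,\qquad Y^2\ge\frac{T^2}{\kappa}\|e\|^2\ \text{ if }T\le\sqrt\kappa. \tag{2.5}
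$$

**Lemma 2.1.** *Assume (A) and (D$_p$). Let $z_t=(t(x_t-x^*),e_t)$ if $p=1$, and $z_t=e_t$ if $p=2$. There is a representation*
$$z_t=f_t+\sum_{j<t}a_{tj}K_{tj}F_jz_j,\qquad 0\le t<T, \tag{2.6}$$
*with scalars $a_{tj}\in[0,1]$ and matrices $K_{tj},F_j$, such that $z_0^Tf_t=e^TP_t(S)e$ and*
$$\|K_{tj}\|\le C,\qquad \|f_t-z_0\|+\|K_{tj}^Tz_0-z_0\|\le CY, \tag{2.7}$$
$$\sum_{j<T}\|F_j\|\le C\eta,\qquad \sum_{j<T}\big(\|F_jz_0\|+\|F_j^Tz_0\|\big)\le C(X+\eta Y), \tag{2.8}$$
$$\Big|\frac1T\sum_{t<T}\sum_{j<t}a_{tj}\,z_0^TF_jz_0\Big|\le CX(X+Y). \tag{2.9}$$

*Proof.* **Case (a)** $p=1$. Step 1 reads $z_{t+1}=H(B_t)z_t$, where $z_0=(0,e)$ and
$$H(B)=\begin{pmatrix}I&-B\\B^T&I-B^TB\end{pmatrix},\qquad H(B)^T=H(-B).$$
With $H=H(B_0)$, formula (2.6) holds for
$$f_t=H^tz_0,\qquad a_{tj}=1,\qquad K_{tj}=H^{t-1-j},\qquad F_j=H(B_j)-H.$$
The second component of $f_t$ is $P_t(S)e$.

Direct substitution shows that $H$ preserves the form $\|\xi\|^2+\|u\|^2-\xi^TB_0u$ on pairs $(\xi,u)$. This is the familiar modified energy of the symplectic Euler scheme [4]. Since $\|B_0\|\le1$, it follows that $\|H^t\|\le\sqrt3$. Each singular value $\sigma>0$ of $B_0$ gives an invariant plane, and these planes are mutually orthogonal. For $z_0$ in such a plane, $\|(H-I)z_0\|\le\sqrt2\,\sigma\|z_0\|$, and so
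$$\|H^tz_0-z_0\|\le\min\{1+\sqrt3,\ \sqrt6\,t\sigma\}\|z_0\|.$$
The same holds for $H^T$. Summing squares over the planes proves (2.7).

Next, $\|B_j-B_0\|\le\beta T$ gives $\|F_j\|\le3\beta T$. Moreover,
$$F_jz_0=-\big(d_j,\ B_j^Td_j+(B_j-B_0)^TB_0e\big),$$
and $F_j^Tz_0$ differs only in the sign of the first component. Both vectors have norm at most $2\|d_j\|+\beta TY$. Finally,
$$|z_0^TF_jz_0|=\big|\|B_0e+d_j\|^2-\|B_0e\|^2\big|\le\|d_j\|^2+2Y\|d_j\|.$$
Summing over $j$ and using (2.5) gives (2.8) and (2.9).

**Case (b)** $p=2$. With $e_{-1}=e$, Step 1 reads
$$e_{t+1}-(2I-S)e_t+e_{t-1}=(S-S_t)e_t.$$
By variation of constants, (2.6) holds for
$$f_t=P_t(S)e,\qquad a_{tj}=\frac{t-j}{T},\qquad K_{tj}=U_{t-j}(S),\qquad F_j=T(S-S_j).$$
Now (2.7) follows from (2.4). The matrix $F_j$ is symmetric, $\|F_j\|\le\beta T^2$, and $F_je=T(\sum_iw_id_i-d_j)$. Hence $\sum_j\|F_je\|\le4T\sum_j\|d_j\|\le4X$, which proves (2.8). By the choice of the weights,
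$$\sum_{t<T}\sum_{j<t}a_{tj}F_j=\sum_{j<T}\frac{(T-j)(T-j-1)}2\,(S-S_j)=0,$$
so the left side of (2.9) vanishes. $\square$

## 3. Description of the Contraction Domain

We first show that the loss caused by the variation in Step 1 is at most a multiple of $X^2$.

**Lemma 3.1.** *There are absolute constants $\eta_0\in(0,1]$ and $c_1,C_1>0$ such that, under (A), (D$_p$) and $\eta\le\eta_0$,*
$$\|e-\bar e\|\le C_1(X+Y),\qquad e^T(e-\bar e)\ge c_1Y^2-C_1X^2.$$

*Proof.* Let $u_t=z_t-z_0$ and $u_{\max}=\max_{t<T}\|u_t\|$. By (2.6)–(2.8),
$$u_{\max}\le CY+C(X+\eta Y)+C\eta\,u_{\max}.$$
For small $\eta_0$ this gives $u_{\max}\le C(X+Y)$, and the first assertion follows.

With $v_{tj}=K_{tj}^Tz_0-z_0$, we have
$$z_0^TK_{tj}F_jz_j=z_0^TF_jz_0+v_{tj}^TF_jz_0+(F_j^Tz_0)^Tu_j+v_{tj}^TF_ju_j.$$
Multiply by $a_{tj}$, sum over $j<t$, and average over $t$. We bound the first term by (2.9) and the other three by (2.7) and (2.8), obtaining
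$$\Big|\frac1T\sum_{t<T}z_0^T(z_t-f_t)\Big|\le C(X+\eta Y)(X+Y).$$
The expression inside the absolute value equals $e^T\bar e-e^TU_T(S)e$. By (2.4),
$$e^T(e-\bar e)\ge cY^2-C(X+\eta Y)(X+Y).$$
Decrease $\eta_0$ so that $C\eta\le c/4$, and use $2CXY\le\frac c4Y^2+\frac{4C^2}{c}X^2$. This proves the second assertion. $\square$

The loss could be offset by a step along $T^{2p-1}\sum_t(G_t-G_0)^Td_t$, whose inner product with $e$ is $X^2$. That vector cannot be computed, because $G_0$ is no longer available once $d_t$ is known. The vector $h$ is a computable substitute. The identity behind it is the discrete Itô formula for a square.

**Lemma 3.2.** *Under (A) and (D$_p$),*
$$\|h\|\le\eta X,\qquad e^Th\ge\frac12X^2-\frac34\beta^2T^{2p+1}\|e\|^2.$$

*Proof.* By (2.2) and (2.5), $\|h\|\le\beta T^{2p}\sum_t\|d_t\|\le\eta X$.

Consecutive vectors $d_t$ differ by at most $\beta\|e\|$. Hence, for $t\ge1$,
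$$
\begin{aligned}
\|d_t\|^2-\|d_{t-1}\|^2&=2(d_t-d_{t-1})^Td_{t-2}+(d_t-d_{t-1})^T(d_t+d_{t-1}-2d_{t-2})\\
&\le2e^T(G_t-G_{t-1})^Td_{t-2}+3\beta^2\|e\|^2.
\end{aligned}
$$
Multiply by $T^{2p-1}(T-t)$ and sum over $1\le t<T$. Since $d_0=0$, the left side sums to $X^2$. The right side sums to at most $2e^Th+\frac32\beta^2T^{2p+1}\|e\|^2$. $\square$

**Theorem 3.1.** *There are absolute constants $\alpha,\gamma,c_0,c_*>0$ with the following property. Assume (A) and (D$_p$), and let the integer $T$ satisfy*
$$2\le T\le\sqrt\kappa,\qquad \beta T^{p+1}\le c_0,\qquad \kappa\beta^2T^{2p-1}\le c_0. \tag{3.1}$$
*Then the contraction or semi-contraction factor of Method 2.1 is at most $1-c_*T^2/\kappa$.*

*Proof.* Take $\gamma=2(C_1+c_1)$ and $c_0=\min\{\eta_0,c_1/(2\gamma)\}$, and put $u=e-\bar e+\gamma h$. By (2.5) and (3.1),
$$\beta^2T^{2p+1}\|e\|^2=\kappa\beta^2T^{2p-1}\cdot\frac{T^2}{\kappa}\|e\|^2\le c_0Y^2.$$
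Lemmas 3.1 and 3.2 now give
$$e^Tu\ge\frac{c_1}2(X^2+Y^2),\qquad \|u\|^2\le C'(X^2+Y^2)$$
with an absolute constant $C'$. Take $\alpha=c_1/(2C')$. By (2.3) and (2.5),
$$\|e_+\|^2\le\|e\|^2-\frac{\alpha c_1}{2}(X^2+Y^2)\le\Big(1-\frac{\alpha c_1T^2}{2\kappa}\Big)\|e\|^2.$$
The assertion follows with $c_*=\alpha c_1/4$. $\square$

**Theorem 3.2.** *Assume (A) and (D$_p$), with $\kappa$ and $\beta$ given. For $0<\varepsilon\le1/2$, a span method reduces $\|y-y^*\|$ by the factor $\varepsilon$ in at most $C\,\Phi_p(\kappa,\beta)\log(1/\varepsilon)$ rounds.*

*Proof.* Let
$$T_*=\min\Big\{\sqrt\kappa,\ (c_0/\beta)^{\frac1{p+1}},\ \big(c_0/(\kappa\beta^2)\big)^{\frac1{2p-1}}\Big\},$$
so that $\Phi_p\asymp\min\{\kappa,\kappa/T_*\}$. If $T_*\ge2$, repeat Method 2.1 with $T=\lfloor T_*\rfloor$. By Theorem 3.1, $C(\kappa/T^2)\log(1/\varepsilon)$ cycles of $T$ rounds suffice.

If $T_*<2$, then $\Phi_p\asymp\kappa$. In this case use Method 1.1 with $\omega=\tau=1$. It multiplies the error in $y$ by $I-S_k$, whose norm on $\mathcal N^\perp$ is at most $1-1/\kappa$. $\square$

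## 4. Extremal Examples

The first example shows that the order in Theorem 3.2 cannot be improved. Moving nodes from the uninformed to the informed side of a network is an idea used in [5, 6]. Here the movement must also be small in the spectral norm. There are two ways to arrange this, and they correspond to the last two restrictions in (3.1).

**Example 4.1.** Fix integers $N\ge2$ and $1\le T\le N$, and put $r=1-1/N$, so that $r^N\ge1/4$. Give the sites $i=0,1,2,\dots$ the weights
$$\pi_0=1,\qquad \pi_i=r^{i-1}/N\quad(i\ge1).$$
Thus $\sum_{i>f}\pi_i=r^f$ for $f\ge0$. The $y$-space consists of functions on the sites, with $\|v\|^2=\sum_i\pi_iv_i^2$. The $x$-space consists of pairs of functions on the sites $i\ge1$, with the same weights. Transposes refer to these inner products. We pass to finite dimension below.

For $R\in\{1,T\}$, an integer $f\ge2T$ and $i\ge1$, define
$$\phi_f^-(i)=\min\Big\{1,\frac{(f+1-i)_+}{R}\Big\},\qquad \phi_f^+(i)=\min\Big\{1,\frac{(i-f)_+}{R}\Big\}.$$
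Let $\bar v_f$ be the mean of $v$ with weights $\pi_i\phi_f^+(i)^2$, and put
$$(\nabla v)_i=v_i-v_{i-1},\qquad D_fv=\phi_f^-\cdot(v-v_0)+\phi_f^+\cdot(v-\bar v_f),$$
$$B(f)v=8^{-1/2}\big(\nabla v,\ T^{-1}D_fv\big).$$
In the *static version* we take $T=1$ and replace $D_f$ by zero.

**Lemma 4.1.** *The operator $B(f)$ annihilates constants, and $\|B(f)\|\le1$. Moreover:*

(a) *For $v$ orthogonal to the constants, $\|v\|^2\le C_2NT\|B(f)v\|^2$ with an absolute constant $C_2$. In the static version, $\|v\|^2\le32N^2\|B(f)v\|^2$ instead.*

(b) *For one of the two choices of $R$, the sequence $B(2T),B(2T+1),\dots$ satisfies (D$_p$) with drift at most $5T^{-p}\min\{T^{-1},N^{-1/2}\}$.*

*Proof.* Clearly $B(f)$ annihilates constants, and $\|\nabla\|\le2$. The functions $\phi_f^\pm$ have disjoint supports, and a mean minimizes the weighted sum of squared deviations. Hence
$$\|D_fv\|^2\le\sum_{1\le i\le f}\pi_i(v_i-v_0)^2+\sum_{i>f}\pi_iv_i^2\le2\|v\|^2,$$
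and $\|B(f)\|^2\le3/4$.

(a) Subtracting $v_0$ from a function orthogonal to the constants does not decrease its norm. It therefore suffices to prove the bounds for functions with $v_0=0$.

Put $E=\|\nabla v\|^2+T^{-2}\|D_fv\|^2$ and $W=\{f-2T+1,\dots,f+2T\}$. The weights on $W$ differ by a factor of at most $r^{-4T}\le256$. By the Cauchy–Schwarz inequality,
$$\pi_f(v_i-v_j)^2\le CTE\qquad(i,j\in W).$$
On the first $T$ sites of $W$ we have $\phi_f^-=1$, so one of them satisfies $\pi_fv_i^2\le CTE$. On the last $T$ sites we have $\phi_f^+=1$, so one of them satisfies $\pi_f(v_j-\bar v_f)^2\le CTE$. Consequently
$$\pi_f\bar v_f^{\,2}\le CTE,\qquad \pi_fv_i^2\le CTE\quad\text{for all }i\in W.$$
At every site $i\ge1$ outside $W$, one of $\phi_f^\pm$ equals one. Since $r^f\le N\pi_f$ and $T\le N$,
$$\|v\|^2\le\sum_{i\in W}\pi_iv_i^2+2\|D_fv\|^2+2r^f\bar v_f^{\,2}\le CNTE.$$
In the static version, $\|\nabla v\|\ge(1-\sqrt r)\|v\|\ge\|v\|/(2N)$.

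(b) Since $\|D_f\|\le\sqrt2$, the drift in either sense is at most $T^{-p}\|D_{f+1}-D_f\|$.

Let $R=1$. The function $(D_{f+1}-D_f)v$ vanishes for $i\le f$ and equals $\bar v_f-v_0$ at $i=f+1$. For $i>f+1$ it equals
$$\bar v_f-\bar v_{f+1}=(v_{f+1}-\bar v_{f+1})/N.$$
Using $r^f\bar v_f^{\,2}\le\sum_{i>f}\pi_iv_i^2$, we find that its squared norm is at most
$$\frac2N\big(r^f\bar v_f^{\,2}+v_0^2\big)+\frac2{N^2}\big(N\pi_{f+1}v_{f+1}^2+r^{f+1}\bar v_{f+1}^{\,2}\big)\le\frac4N\|v\|^2.$$
Thus $\|D_{f+1}-D_f\|\le2N^{-1/2}$.

Let $R=T$. If $\Pi_f$ is the orthogonal projection onto the span of $\phi_f^+$, then
$$D_fv=\phi_f^-\cdot(v-v_0)+(I-\Pi_f)(\phi_f^+\cdot v).$$
Each of $\phi_f^\pm$ changes pointwise by at most $1/T$ when $f$ increases by one. Also,
$$\|\Pi_{f+1}-\Pi_f\|\le\frac{\|\phi_{f+1}^+-\phi_f^+\|}{\|\phi_f^+\|}\le\frac{r^{f/2}}{T\,r^{(f+T-1)/2}}\le\frac2T.$$
Hence $\|D_{f+1}-D_f\|\le(\sqrt2+1+2)/T\le5/T$. The better of the two choices gives (b). $\square$

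**Theorem 4.1.** *Let $p\in\{1,2\}$, $\kappa\ge128$, $\beta\ge0$ and $k\ge0$. There are finite-dimensional systems satisfying (A) and (D$_p$), and an initial vector, for which every span method satisfies*
$$\|y^{(k)}-y^*\|\ge\frac16\exp\Big(-\frac{Ck}{\Phi_p(\kappa,\beta)}\Big)\|y^{(0)}-y^*\|. \tag{4.1}$$
*The off-diagonal blocks may be taken either rank-deficient or of full column rank.*

*Proof.* We first choose the parameters. Let
$$T_0=\max\Big\{1,\ \min\big\{\beta^{-\frac1{p+1}},\ (\kappa\beta^2)^{-\frac1{2p-1}}\big\}\Big\},$$
with $T_0=\infty$ for $\beta=0$. Then $\Phi_p\asymp\sqrt\kappa+\kappa/T_0$. For $\beta>0$, put $T=\lceil C_3T_0\rceil$ and $N=\lfloor\kappa/(C_2T)\rfloor$, where $C_3\ge2$ is a large absolute constant.

(a) Suppose $\beta>0$ and $N\ge T$. Then $\kappa/2\le C_2NT\le\kappa$, so Lemma 4.1(a) gives the spectral condition in (A). By Lemma 4.1(b), the drift is at most
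$$5\min\big\{T^{-(p+1)},\ (2C_2)^{1/2}(\kappa T^{2p-1})^{-1/2}\big\}.$$
Either $T\ge C_3\beta^{-1/(p+1)}$ or $T\ge C_3(\kappa\beta^2)^{-1/(2p-1)}$, so this is at most $\beta$ when $C_3$ is large. Moreover, $N\ge c\kappa/T_0$ and $N^2\ge NT\ge c\kappa$. Hence $N\ge c\Phi_p$.

(b) Otherwise $T_0\ge c\sqrt\kappa$, and $\Phi_p\asymp\sqrt\kappa$. We then use the static version, with $T=1$ and $N=\lfloor\sqrt{\kappa/32}\rfloor\ge2$. It has no drift, it satisfies the spectral condition, and again $N\ge c\Phi_p$.

In both cases put $B_t=B(2T+\min\{t,k\})$. Restrict the $y$-space to functions that are constant for $i\ge L$, where $L=3T+k+1$. The images of all $B_t$ then lie in the space of pairs whose first member vanishes for $i>L$ and whose second member is constant for $i\ge L$. We take this as the $x$-space. Both spaces are finite-dimensional, and the restriction preserves the spectral and drift bounds.

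Let $b_t=0$, $q_t=0$ and $x^{(0)}=0$, and let $y^{(0)}$ be the indicator of site $0$. Then $y^*\equiv1/2$ and $\|y^{(0)}-y^*\|^2=1/2$.

If $v$ is supported in $[0,f]$, then $\bar v_f=0$, and the two components of $B(f)v$ are supported in $[1,f+1]$ and $[1,f]$. The operator $B(f)^T$ maps every pair with these supports to a function supported in $[0,f+1]$. By induction in (2.1), all elements of $\mathcal Y_t$ are supported in $[0,2T+t]$ for $t\le k$. Thus $y^{(k)}$ vanishes for $i>2T+k$, and
$$\frac{\|y^{(k)}-y^*\|^2}{\|y^{(0)}-y^*\|^2}\ge\frac{r^{2T+k}}2\ge\frac{4^{-k/N}}{32}. \tag{4.2}$$
This proves (4.1).

For full column rank, restrict each $B_t$ to the orthogonal complement of the constants and start from $y^{(0)}-y^*$. Neither the spaces (2.1) nor the errors change. $\square$

For networks the span assumption can be removed. In a *local algorithm*, each node holds one entry of $y^{(0)}$ and may know the entire sequence of graphs. In each round it may exchange arbitrary messages with its current neighbors and perform arbitrary computations. Every node is to approximate the average of the entries.

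**Theorem 4.2.** *Let $\kappa\ge128$, $\beta\ge0$ and $0<\varepsilon\le1/10$. Consider sequences of connected undirected graphs with nonnegative edge weights, on a common finite vertex set of any size. Assume that their Laplacians $\mathcal L_t$ have nonzero eigenvalues in $[1/\kappa,1]$ and satisfy $\|\mathcal L_{t+1}-\mathcal L_t\|\le\beta$. The least number of rounds in which a deterministic local algorithm can guarantee to reduce the Euclidean averaging error by the factor $\varepsilon$ is, up to absolute constants,*
$$\min\{\kappa,\ \sqrt\kappa+\kappa\beta^{1/3}+\kappa^{4/3}\beta^{2/3}\}\,\log(1/\varepsilon).$$
*For the upper bound, a node needs only $\kappa$, $\beta$ and its current edge weights, and sends at most three numbers to each neighbor per round.*

*Proof.* Apply Theorem 3.2 with $p=2$, $S_t=\mathcal L_t$, $b_t=0$ and $q_t=0$. Each round consists of at most three simultaneous products with $\mathcal L_t$, which proves the upper bound.

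For the lower bound, take the systems from the proof of Theorem 4.1 and regard the sites $i\ge L$ as a single site. For nonnegative weights $u_i$ and the corresponding mean $\bar v$,
$$\sum_iu_i(v_i-\bar v)^2=\Big(\sum_iu_i\Big)^{-1}\sum_{i<j}u_iu_j(v_i-v_j)^2.$$
Hence $\|B(f)v\|^2$ is a nonnegative combination of the squares $(v_i-v_j)^2$. The only pair with $i\le f<j$ that occurs in it is $(f,f+1)$. In the orthonormal basis of normalized site indicators, $S_t$ therefore has nonpositive off-diagonal entries. Its diagonal entries are at most one.

The site weights are rational. Replace site $i$ by a group of $n_i$ nodes, with $n_i$ proportional to its weight. Let $J$ be the isometry that sends normalized site indicators to normalized group indicators, and set
$$\mathcal L_t=JS_tJ^T+I-JJ^T.$$
The entry between distinct nodes in groups $i$ and $j$ is $((S_t)_{ij}-\delta_{ij})/\sqrt{n_in_j}\le0$, and the null space consists of the constants. Thus $\mathcal L_t$ is the Laplacian of a connected graph. It has the same drift as $S_t$, and its additional eigenvalues equal one.

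Consider the two inputs that equal $+1$ or $-1$ on group $0$ and vanish elsewhere. Their averages are $\pm1/2$. In round $t<k$, the groups $i\le2T+t$ have neighbors only in the groups $i\le2T+t+1$. After $k$ rounds, a node in a group $i>2T+k$ therefore gives the same output $o$ for both inputs. Since $(o-\frac12)^2+(o+\frac12)^2\ge\frac12$, inequality (4.2) holds for at least one input. Accuracy $\varepsilon$ thus requires
$$k\ge N\log_2\frac1{6\varepsilon}\ge c\,\Phi_2\log\frac1\varepsilon.\qquad\square$$

The second example shows that fixed relaxation parameters are not enough.

**Example 4.2.** Let $m=2$ and $n=1$, and identify $\mathbb R^2$ with $\mathbb C$. Put $\nu=\min\{1,\beta\sqrt\kappa\}$, $B_k=\kappa^{-1/2}\mathrm e^{\mathrm ik\nu}$, $b_k=0$ and $q_k=0$. Conditions (A) and (D$_1$) hold, with $y^*=0$.

**Theorem 4.3.** *Suppose that $\kappa\nu>8$ and that Method 1.1, with fixed $\omega$ and $\tau$, converges for the constant scalar system $A=Q=B=1$. Then in Example 4.2 there is an initial vector for which $y^{(k)}=\lambda^k$ for all $k$, with $\lambda\ge1-8/(\kappa\nu)$.*

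*Proof.* The eigenvalues $\lambda_1,\lambda_2$ of the iteration for the scalar system satisfy $(1-\lambda_1)(1-\lambda_2)=\omega\tau$. Hence $|\omega\tau|<4$.

For real $\lambda\ne0$, the sequences $y^{(k)}=\lambda^k$ and $x^{(k)}=\xi(\lambda\mathrm e^{\mathrm i\nu})^{k-1}$ satisfy the iteration in Example 4.2 provided that
$$\xi=-\frac{\omega\kappa^{-1/2}}{1-(1-\omega)\mathrm e^{-\mathrm i\nu}/\lambda},\qquad 1-\lambda=\frac{\omega\tau}{\kappa}\operatorname{Re}\frac1{1-(1-\omega)\mathrm e^{-\mathrm i\nu}/\lambda}.$$
The denominator has modulus at least $\sin\nu\ge\nu/2$. The right side of the last equation is therefore continuous for $\lambda>0$ and bounded in modulus by $8/(\kappa\nu)<1$. By the intermediate value theorem, that equation has a root with $|1-\lambda|\le8/(\kappa\nu)$. $\square$

Thus, under (D$_1$), GSOR with fixed parameters needs at least order $\min\{\kappa,\beta\kappa^{3/2}\}$ rounds per digit in the worst case. At $\beta=\kappa^{-2/3}$ this exceeds the cost of the corrected cycle by a factor of order $\kappa^{1/6}$.
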